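# Label-Invariant Hessian Regularization Learns Invariants Exponentially Faster Than Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on arithmetic tasks can stall for a long time before a network generalizes. Zhang, Zhang, Liu and Ré shorten this delay with label-invariant Hessian regularization (LIHR), which interpolates an input with a label-preserving transformation of it and adds noise to the weights. In this paper, we prove that the speedup can be exponential, and that it comes from the interaction of the two components. For two-layer tanh networks, we show that SGD with LIHR and a norm constraint projects the random first layer onto the subspace of invariant features, whatever the labels are. As a result, it learns the sum of $N$ numbers modulo $p$ in $\mathrm{poly}(N,p)$ steps, and a training set of polynomial size makes it correct on all $p^N$ inputs. A tree of such networks learns products in every nonabelian finite simple group without intermediate labels. By contrast, noisy SGD on fresh data needs exponentially many examples with data augmentation, weight noise or ordinary mixup. Interpolation without weight noise leaves gradient descent on a plateau for exponential time.

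## 1 Introduction

Arithmetic tasks come with rules that change the input and keep the answer, such as $(a,b)\mapsto(a+1,b-1)$ for addition. Zhang, Zhang, Liu and Ré [1] use such rules to shorten grokking. Their method, LIHR, trains on a point between an input $x$ and its transform $gx$, and computes the gradient at randomly perturbed weights. Their experiments show a constant-factor gain and suggest that both components matter. Their theorem is a generalization bound that involves neither the interpolation nor the number of steps. This leaves open why the method should accelerate training, and by how much.

Neither component has an obvious reason to help. If $g$ preserves the data distribution, augmenting fresh data leaves the objective unchanged. Weight noise penalizes the Hessian trace [29], but flat minima need not generalize [27], and sharpness minimization alone has been observed to fail on modular arithmetic [12].

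Our starting point is an identity. Let $W$ be the first layer of a tanh network, $\phi$ a whitened embedding, and $\alpha$ the interpolation weight. For paired weights of a fixed small norm, the label-invariant Hessian trace equals, to leading order, a constant plus a positive multiple of

$$\alpha(1-\alpha)\,\mathbb E\|W\phi(gx)-W\phi(x)\|^2 .$$

Interpolation shrinks the variance of every feature that is not invariant, while flatness rewards variance because it pushes units toward saturation. Together they produce a gradient toward the invariant features, even when the gradient from the labels is exponentially small.

We turn this identity into a guarantee for SGD on both layers, and prove lower bounds for each ablation. For the sum of $N$ numbers modulo $p$, with $3\le p\le\mathrm{poly}(N)$, the cost of learning is as follows.

| | No weight noise | Weight noise |
|---|---|---|
| $\alpha\in\{0,1\}$: plain or augmented data | $2^{\Omega(N)}$ (Theorem 4.1) | $2^{\Omega(N)}$ (Theorem 4.1) |
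| $0<\alpha<1$: interpolated data | $2^{\Omega(N)}$ (Theorem 4.2) | $\mathrm{poly}(N)$ (Theorem 3.3) |

Theorem 4.1 concerns noisy minibatch gradients and Theorem 4.2 concerns exact gradients. The upper bound holds in both models.

In summary, we contribute: i) a description of the representation that LIHR learns; ii) polynomial-time guarantees of perfect generalization for many-operand addition and for group word problems; and iii) exponential lower bounds when either component is removed.

## 2 Our Approach

This section sets up the tasks, computes what the label-invariant Hessian trace measures, and specifies the training procedure. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Problem Setup

An input $x\sim\mathcal D$ lies in a finite set $\mathcal X$ and belongs to one of $q$ classes. Its label $y(x)\in\mathbb R^q$ is the one-hot vector of the class minus $\mathbf 1/q$. A random transformation $g$, drawn independently of $x$, preserves the label. Given an embedding $\phi:\mathcal X\to\mathbb R^d$, LIHR trains on

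$$u=(1-\alpha)\phi(x)+\alpha\,\phi(gx),\qquad y=y(x). \tag{1}$$

The learner accesses $g$ only through these samples. The network is $f_\theta(u)=A^\top\tanh(Wu)$, where $\theta=(W,A)$, $W\in\mathbb R^{m\times d}$ and $A\in\mathbb R^{m\times q}$. We write $W_j,A_j$ for the rows. With $\ell(f,y)=\frac12\|f-y\|^2$, the objective is

$$J(\theta)=\mathbb E\,\ell(f_{\theta+U}(u),y),\qquad U\sim\mathcal N(0,\sigma^2I).$$

Tokens from an alphabet of size $q$ are embedded as the vertices $e(a)\in\mathbb R^{q-1}$ of a regular simplex, with $\|e(a)\|^2=q-1$ and $\langle e(a),e(b)\rangle=-1$ for $a\ne b$. A uniform token then has mean zero and identity covariance. Renaming the tokens acts orthogonally, so the embedding contains no arithmetic information.

**Example 2.1 (Many-operand modular addition).** Let $\mathcal X=\{0,\dots,p-1\}^N$, with class $\sum_i x_i \bmod p$ and $\phi(x)=(1,e(x_1),\dots,e(x_N))$. Rewrite a pair by

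$$(a,b)\mapsto\begin{cases}(a+1,b-1)&\text{if }a<p-1\text{ and }b>0,\\(b,a)&\text{otherwise.}\end{cases}$$

This rule cyclically permutes the pairs with a given integer sum. It fixes $(0,0)$ and $(p-1,p-1)$, and changes both tokens of every other pair. To draw $g$, order the positions at random, group them into consecutive pairs, and rewrite the first pair that is not fixed, if there is one. Each such $g$ is a bijection of $\mathcal X$.

**Example 2.2 (Group word problems).** Let $\Gamma$ be a group of order $q$, and let $x$ be uniform on $\Gamma^N$, with class $x_1\cdots x_N$. At position $i$, rewrite $(x_i,x_{i+1})$ as $(x_ih,h^{-1}x_{i+1})$, with $h$ uniform on $\Gamma\setminus\{1\}$. For $\Gamma=\mathbb Z_p$ this is the rule of [1]. For a fixed nonsolvable group, the problem is $\mathsf{NC}^1$-complete [6].

### 2.2 Measuring Invariance with the Hessian Trace

Following [1], the label-invariant Hessian trace is $\mathcal H(\theta)=\mathbb E\operatorname{Tr}\nabla_\theta^2\ell(f_\theta(u),y)$. Suppose that $\mathbb E[\phi\phi^\top]=I$ and $gx\sim\mathcal D$. Expanding (1) gives

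$$\mathbb E[uu^\top]=I-\alpha(1-\alpha)L,\qquad L=\mathbb E\big[(\phi(gx)-\phi(x))(\phi(gx)-\phi(x))^\top\big]. \tag{2}$$

The kernel of $L$ consists of the invariant linear features. Call $\theta$ *paired* if $W_{j+m/2}=W_j$ and $A_{j+m/2}=-A_j$ for all $j\le m/2$.

**Proposition 2.3.** *Assume also that $\|u\|=R_0$ is constant. Let $\theta$ be paired, with $\|A_j\|=\kappa$ for all $j$, and put $c=2\kappa^2R_0^2-q$. As $W\to0$,*

$$\mathcal H(\theta)=m\kappa^2R_0^2-c\|W\|^2+c\,\alpha(1-\alpha)\,\mathbb E\|W\phi(gx)-W\phi(x)\|^2+O(\|W\|^4).$$

For $c>0$ and fixed $\|W\|$, the trace therefore acts as a consistency penalty on the hidden layer. The penalty vanishes at $\alpha=0$ and at $\alpha=1$.

### 2.3 The Training Procedure

We analyze the LIHR-Rand update of [1] with paired initialization and a constraint on $\|W\|$. The constraint is changed once. Both layers are trained throughout, with a constant step size and a constant noise level.

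**Algorithm 1** (LIHR-Rand with a norm schedule)

1. For $j\le m/2$, draw $G_j\sim\mathcal N(0,I_d)$ and a uniformly random $A^0_j$ of norm $\kappa$. Complete $(G,A^0)$ to paired weights and set $\theta\leftarrow(G,A^0)$.
2. For stage $k=1,2$, set $W\leftarrow r_kW/\|W\|$, and repeat $T_k$ times:
   - draw $(u,y)$ and $U\sim\mathcal N(0,\sigma^2I)$;
   - set $\theta\leftarrow\theta-\eta\nabla\ell(f_{\theta+U}(u),y)$;
   - set $W\leftarrow r_kW/\|W\|$.

All our upper bounds also allow a minibatch gradient or the exact gradient $\nabla J$, with optional added noise $\mathcal N(0,\tau^2I)$ for $\tau\le1$. They remain true for any smaller $\eta$ if $\eta T_1$ and $\eta T_2$ are kept fixed, up to rounding.

We call hyperparameters *polynomial in $P$* if they and their inverses are at most a fixed power of $P$.

## 3 Generalization Guarantees

### 3.1 Learning Invariant Functions

Let $(u,y)$ have any distribution with $\|u\|\le R$ and $\|y\|\le1$, where $R\ge1$. Define

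$$M=\mathbb E\big[\|u\|^2uu^\top\big].$$

Let $M_0$ be a positive semidefinite matrix with top eigenspace $V$, whose other eigenvalues are at least $\gamma\in(0,1]$ below the top one. Let $\Pi$ be the orthogonal projection onto $V$.

**Theorem 3.1.** *Let $m$ be even and $\varepsilon,\beta\in(0,1)$. There are $\delta,\sigma,\kappa,r_1,\eta,T_1$, polynomial in $dmqR/(\gamma\varepsilon\beta)$, with the following property. If $\|M-M_0\|\le\delta$, then with probability at least $1-\beta$, stage 1 ends with $\|A-A^0\|\le1$ and with $W$ a positive multiple of a matrix $X$ satisfying*

$$\|X-G\Pi\|\le\varepsilon .$$

In the setting of Proposition 2.3, with $0<\alpha<1$ and $\ker L\neq0$, we may take $M_0=M$, and then $V=\ker L$. So LIHR turns a random fully connected layer into a random invariant layer. No correlation between features and labels is needed.

The second stage turns this representation into exact predictions.

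**Theorem 3.2.** *Let $(u,y)$ be given by (1), with $\|\phi\|\le R$, and put $z(x)=\Pi\phi(x)$. Suppose that $z(gx)=z(x)$ always, and that $y$ is a function of $z$. Suppose that $z$ takes $K$ values on $\mathcal X$, all of norm at least $1$, whose pairwise cosines have absolute value at most $1-\Delta$.*

*For $\varepsilon,\beta\in(0,1)$, there are hyperparameters polynomial in $dqRK/(\gamma\Delta\varepsilon\beta)$, and a tolerance $\delta$ polynomial in $dqRK/(\gamma\Delta\beta)$, such that if $\|M-M_0\|\le\delta$, then with probability at least $1-\beta$:*

1. *At every step of stage 2, $\|f_\theta(\phi(x))-f_\theta(\phi(x'))\|\le\varepsilon$ for all $x,x'\in\mathcal X$ with $z(x)=z(x')$.*
2. *At the end, $\mathbb E_{\mathcal D}\|f_\theta(\phi(x))-y(x)\|^2\le\varepsilon^2$.*

The first conclusion covers inputs outside the support of $\mathcal D$. For $\varepsilon\le1/5$, the network classifies $x$ correctly whenever the value $z(x)$ has probability at least $25\varepsilon^2$ under $\mathcal D$. Indeed, some input with that value has error at most $1/5$, so the error at $x$ is below $1/2$.

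### 3.2 Arithmetic Tasks

Fix $\alpha\in(0,1)$. Constants in this subsection may depend on $\alpha$.

**Theorem 3.3 (Modular addition).** *In Example 2.1, let $p\ge2$ and let $N$ exceed a constant. Each of the following holds with probability at least $0.99$.*

*(a) With fresh uniform inputs and hyperparameters polynomial in $Np/\varepsilon$, Algorithm 1 reaches test loss at most $\varepsilon$ and accuracy at least $1-\varepsilon$.*

*(b) Let the training set consist of $n$ uniform inputs, for a suitable $n=\mathrm{poly}(N,p)$, together with one arbitrary input of each integer sum. With hyperparameters polynomial in $Np$, Algorithm 1 classifies all $p^N$ inputs correctly. It already does so at every step of stage 2 at which the outputs on the training set are within $1/4$ of their labels.*

The last assertion says that stage 2 has no delay between fitting and generalizing.

**Nonlinear invariants.** For Example 2.2, let $N$ be a power of two, and place the tokens at the leaves of a balanced binary tree. Each internal node has its own two-layer network. Its input is $e(a)\otimes e(b)$, where $a,b$ are the tokens emitted by its children.

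Once trained, a node emits the sign pattern of $W(e(a)\otimes e(b))$. The distinct patterns are renamed as tokens in lexicographic order, cyclically if there are more than $q$. A trained node is thus a table, which we extend bilinearly to mixtures of tokens.

We train the nodes from the leaves upward, using stage 1 and only the final label. For each node, we apply the rule of Example 2.2 where its two subtrees meet, and interpolate the input tokens.

**Theorem 3.4 (Word problems).** *Let $\Gamma$ be a nonabelian simple group of order $q$. With hyperparameters polynomial in $Nq$, the following holds with probability at least $0.99$. On all $q^N$ inputs, every node emits a one-to-one function of the product of the tokens below it. In particular, the label is a linear readout of the root token.*

*The same holds for every group of order $q\ge3$, including $\mathbb Z_p$, if we instead interpolate the input vector of the node being trained.*

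In the first case, the proof identifies the learned features. They are matrix coefficients of the nontrivial irreducible representations of least dimension among those with Frobenius–Schur indicator $+1$.

## 4 Lower Bounds for the Ablations

**Removing the interpolation.** Consider the word problem in a group of order $q\ge3$, which includes addition modulo $q$. An *example* is a pair of labeled inputs $(x,y),(x',y')$. The labels have any fixed joint law. Given the labels, the inputs are independent and uniform in their classes.

At each of $T$ steps, a learner chooses vector-valued functions $F_1,\dots,F_B$ of norm at most $\Lambda$, using the past and its own randomness. For fresh examples $E_1,\dots,E_B$, it observes

$$\frac1B\sum_{i=1}^BF_i(E_i)+\mathcal N(0,\tau^2I),\qquad \tau\ge\Lambda/B. \tag{3}$$

It then outputs a classifier. Call the learner *symmetric* if its expected accuracy is unchanged when the tokens are renamed, by a separate permutation at each position, in both training and testing.

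**Theorem 4.1.** *Every symmetric learner has expected accuracy at most*

$$\frac1q+TB\,q\,(q-1)^{-N/4}.$$

Both of our architectures give symmetric learners, because their initialization and updates commute with the orthogonal maps induced by renaming. With clipped gradients and noise as in (3), the theorem covers any loss and any weight noise, combined with any of the following:

- plain training or data augmentation, since $(gx,y)$ has the law of $(x,y)$;
- ordinary mixup, or mixup within a class;
- interpolation with a uniform element of a group that acts transitively on each class.

The last case shows that a larger set of transformations can be exponentially worse than a local rule.

Theorems 3.3(a) and 3.4 survive the clipping and noise in (3). Their proofs keep $\|A\|$ polynomially bounded, so with high probability a polynomial $\Lambda$ clips no gradient. We may then take $\tau=1$ and $B=\lceil\Lambda\rceil$.

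**Removing the weight noise.** Interpolated inputs reveal the transformation, so the preceding argument does not apply to them. We instead show that gradient descent fails to use this information.

**Theorem 4.2.** *Run Algorithm 1 on Example 2.1 with $p\ge3$, uniform inputs, any $\alpha\in[0,1]$, $\sigma=0$ and exact gradients. Let $P$ bound $N,p,m,\kappa,r_1^{\pm1},r_2^{\pm1}$. There is an absolute constant $C$ such that, if*

$$\eta\le P^{-C}\quad\text{and}\quad\eta(T_1+T_2)\le P^{-C}2^{N/15},$$

*then with probability at least $1-P^C2^{-N/10}$, every iterate satisfies $\max_x\|f_\theta(\phi(x))\|\le P^C2^{-N/15}$.*

In particular, take the run of Theorem 3.3(a) with exact gradients and a small enough step size. Setting $\sigma=0$, with no other change, leaves the loss exponentially close to that of the zero predictor.

## 5 Related Work

**Flatness and noise injection.** Smoothing the loss by weight noise gives polynomial speedups for single-index models, within the limits set by correlational queries [8]. We know of no earlier exponential speedup caused by Hessian-trace regularization. The tendency of weight noise to saturate sigmoidal units is classical [5]. Koplow et al. [18] relate weight decay and noise to Hebbian and anti-Hebbian alignment of gradients.

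**Learning invariances.** Our first stage approximates a normalized Hebbian rule [22]. Földiák [10] showed that Hebbian learning with temporal averaging can produce invariant features, and LIHR turns out to implement a form of this idea. Related mechanisms appear in spectral contrastive learning [11], explicit consistency regularization [28], and learning from spiked covariances [21]. Soleymani et al. [24] obtain exact invariance in polynomial time with a purpose-built kernel estimator. Tahmasebi and Weber [25] bound the number of transformations needed to reach stationary points of augmented objectives. Our results concern the test error of a network trained by a generic regularizer.

**Arithmetic and group composition.** Recent work analyzes how irreducible representations emerge in two-layer networks, for two operands [13] and for sequences [20]. Long compositions have been made easier by curricula [3], intermediate supervision [14] and auxiliary labels [17]. Layerwise learning of tree circuits was studied in [19] under correlations between gates and the label, which are absent below the root here. Interpolating a hidden representation, as in the second part of Theorem 3.4, follows manifold mixup [26].

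**Proof techniques.** Theorem 4.1 adapts the symmetry method of Abbe and Boix-Adserà [2], the comparison with uninformative data of Abbe and Sandon [4], and the link between noisy per-example access and statistical queries [16]. Paired initialization is from [7]. The Hadamard-power eigenvalue bound follows [23].

## 6 Conclusion

We have shown that interpolation along label-invariant transformations turns Hessian regularization into a procedure for finding invariant features. This reduces the cost of learning long sums and group products from exponential to polynomial.

The guarantees use tanh units, square loss, large paired output weights, and one change of the norm constraint. The polynomials are large, the tree is trained node by node, and we do not analyze transformers. The lower bounds concern fresh data. Theorem 4.1 assumes position-specific first-layer weights, and Theorem 4.2 assumes exact gradients.

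Two questions follow. Can the tree be trained end to end? Can the sampling noise of SGD replace the injected noise?

## A Complete Proofs

*Proof sketch.* In stage 1, the expected update of $W$ is close to a self-adjoint linear map, which acts on the paired initialization as power iteration for $M_0$. In stage 2, every unit is saturated along every segment from $\phi(x)$ to $\phi(gx)$. Hence $W$ barely moves, and $A$ solves a least-squares problem. One martingale lemma controls the stochastic error in both stages.

Below, $P_0$ denotes a polynomial in $d,m,q,R$ that may change from line to line.

### A.1 Preliminary Calculations

*Proof of Proposition 2.3.* Put $s_j=\langle W_j,u\rangle$. We have $\operatorname{Tr}\nabla^2\ell=\|\nabla_\theta f\|^2+\langle f-y,\Delta_\theta f\rangle$. The Laplacian $\Delta_\theta f=\|u\|^2\sum_jA_j\tanh''(s_j)$ vanishes by pairing. Also,

$$\|\nabla_\theta f\|^2=\sum_j\big(q\tanh^2s_j+\kappa^2R_0^2\operatorname{sech}^4s_j\big)=m\kappa^2R_0^2-c\|Wu\|^2+O(\|W\|^4).$$

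Take expectations and use (2). ∎

For fixed $u$, let $\sigma_u=\sigma\|u\|\le1$ and $\xi\sim\mathcal N(0,1)$. Define

$$\mu(s)=\mathbb E\tanh(s+\sigma_u\xi),\qquad\mu_2(s)=\mathbb E\tanh^2(s+\sigma_u\xi),\qquad v=\mu_2-\mu^2.$$

**Lemma A.1.** *With $s_j=\langle W_j,u\rangle$ and $\bar f=\sum_j\mu(s_j)A_j$,*

$$\begin{aligned}
\nabla_{W_j}J&=\mathbb E\Big[\Big(\langle A_j,\bar f-y\rangle\mu'(s_j)+\tfrac12\|A_j\|^2v'(s_j)+\tfrac12q\sigma^2\mu_2'(s_j)\Big)u\Big],\\
\nabla_{A_j}J&=\mathbb E\big[\mu(s_j)(\bar f-y)+v(s_j)A_j\big].
\end{aligned}\tag{4}$$

*With absolute implied constants,*

$$\mu(s)=\mu'(0)s+O(|s|^3),\quad\mu'(s)=\mu'(0)+O(s^2),\quad v'(s)=-4\sigma_u^2s+O(\sigma_u^4|s|+|s|^3). \tag{5}$$

*Moreover, $\mu-\operatorname{sign}$, $\mu'$, $\mu_2'$, $v$ and $v'$ are all $O(e^{-2|s|})$.*

*Proof.* Given $u$, the perturbed units are independent. Hence

$$\mathbb E_U\ell=\tfrac12\|\bar f-y\|^2+\tfrac12\sum_j\big(\|A_j\|^2v(s_j)+q\sigma^2\mu_2(s_j)\big),$$

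and differentiation gives (4).

The function $\mu$ is odd, $v$ is even, and their derivatives of each fixed order are bounded by absolute constants. Expanding in $\sigma_u$ gives $\mu'(0)=1-\sigma_u^2+O(\sigma_u^4)$ and $\mu_2''(0)=2-8\sigma_u^2+O(\sigma_u^4)$. Thus

$$v''(0)=\mu_2''(0)-2\mu'(0)^2=-4\sigma_u^2+O(\sigma_u^4),$$

which proves (5). The last claim follows from $1-\tanh s\le2e^{-2s}$, $\tanh's\le4e^{-2s}$, $\mathbb Ee^{-2\sigma_u\xi}\le e^2$, and symmetry. ∎

The gradient at one sample has norm at most $P_0(1+\|A\|+\|U\|)^2$. So every estimator allowed in Section 2.3 equals $\nabla J$ plus an error of conditional mean zero and second moment at most

$$P_0(1+\|A\|)^4. \tag{6}$$

We use no other property of the estimator.

**Lemma A.2.** *Let $Q$ be self-adjoint with spectrum in $[0,1]$, and let $T'\le T$ be a stopping time. Suppose that $Z_{t+1}=QZ_t+e_t+\xi_t$ for $t<T'$, where $\|e_t\|\le\bar e$ and the $\xi_t$ are martingale differences with conditional second moment at most $s^2$. With probability at least $1-\beta$,*

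$$\|Z_t-Q^tZ_0\|\le T\bar e+4s\sqrt{T/\beta}\qquad\text{for all }t\le T'.$$

*Proof.* The terms $e_t$ contribute at most $T\bar e$. Set $\xi_t=0$ for $t\ge T'$. In an eigencoordinate with eigenvalue $\lambda$, put $Y_t=\sum_{k<t}\xi_k$. Summation by parts gives

$$\sum_{k<t}\lambda^{t-1-k}\xi_k=Y_t-(1-\lambda)\sum_{k=1}^{t-1}\lambda^{t-1-k}Y_k,$$

which has absolute value at most $2\max_{k\le T}|Y_k|$. Doob's inequality, summed over coordinates, yields $\mathbb E\max_t\|\sum_{k<t}Q^{t-1-k}\xi_k\|^2\le16Ts^2$. Apply Markov's inequality. ∎

### A.2 Proof of Theorem 3.1

We may assume that $\varepsilon\le\beta/4$. Except with probability $\beta/2$, we have $\|G\|\le B_G:=2\sqrt{md/\beta}$ and $\|G\Pi\|>\varepsilon$. Condition on such an initialization. For a small $\sigma\le1/R$ to be chosen, set

$$\delta=\sigma,\qquad r=r_1=\sigma^2,\qquad\kappa=\sigma^{-5}.$$

**The expected update.** Define an operator on $m\times d$ matrices by

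$$\mathcal LX=XM_0-\frac1{2\sigma^2\kappa^2}A^0(A^0)^\top X\,\mathbb E\big[\mu'(0)^2uu^\top\big].$$

It is self-adjoint, and the subtracted operator is positive semidefinite. Its eigenvalues are therefore at most the top eigenvalue $\lambda$ of $M_0$. Pairing gives $(A^0)^\top G=0$, so $\mathcal L^kG=GM_0^k$ for every $k$.

Suppose that $\|W\|=r$ and $\|A-A^0\|\le1$. In the first line of (4), replacing $A$ by $A^0$ and dropping the terms with $y$ and $\mu_2'$ costs at most $P_0\kappa$. Applying (5) costs at most $P_0\kappa^2(r^3+\sigma^4r)$. Replacing $M$ by $M_0$ costs at most $2\delta\sigma^2\kappa^2r$. With our parameters, these bounds and the second line of (4) give

$$\|\nabla_WJ+2\sigma^2\kappa^2\mathcal LW\|\le P_0\sigma\cdot\sigma^2\kappa^2r,\qquad\|\nabla_AJ\|\le P_0\kappa. \tag{7}$$

**The ideal trajectory.** Put

$$\zeta=2\eta\sigma^2\kappa^2,\qquad t_*=\frac2\gamma\log\frac{2B_G}\varepsilon,\qquad T_1=\lceil t_*/\zeta\rceil,\qquad Q=\frac{I+\zeta\mathcal L}{1+\zeta\lambda}.$$

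Take $\eta$ small enough that $\zeta\max(1,\lambda,\|\mathcal L\|_{\rm op})\le1$. Then $Q$ has spectrum in $[0,1]$, and $\zeta T_1\le2t_*$. Moreover,

$$Q^tG=G\Big(\frac{I+\zeta M_0}{1+\zeta\lambda}\Big)^t.$$

Hence $\|G\Pi\|\le\|Q^tG\|\le B_G$, and

$$\|Q^{T_1}G-G\Pi\|\le B_Ge^{-\gamma t_*/2}=\varepsilon/2. \tag{8}$$

**The actual trajectory.** Let $W^{(t)},A^{(t)}$ be the iterates, and let $\hat\nabla_t$ be the estimated gradient in $W$. Define

$$X_0=G,\qquad X_{t+1}=\frac{\|X_t\|}{r(1+\zeta\lambda)}\big(W^{(t)}-\eta\hat\nabla_t\big).$$

Stop at $T_1$, or at the first time that $\|X_t-Q^tG\|>\varepsilon/2$ or $\|A^{(t)}-A^0\|>1$. Before stopping, $0<\|X_t\|\le2B_G$, and induction gives $W^{(t)}=rX_t/\|X_t\|$. By (6) and (7),

$$X_{t+1}=QX_t+e_t+\xi_t,\qquad\|e_t\|\le P_0B_G\sigma\zeta,$$

where the martingale differences $\xi_t$ have conditional second moment at most $P_0(B_G\kappa^2\eta/r)^2$.

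Apply Lemma A.2 to $X_t$, and to $A^{(t)}$ with the identity operator, each with failure probability $\beta/4$. Since $\eta T_1\le t_*\sigma^8$, the two drift terms are at most $P_0B_Gt_*\sigma$ and $P_0t_*\sigma^3$. An inverse-polynomial $\sigma$ makes both at most $\varepsilon/4$.

With $\sigma$ fixed, each martingale term is a polynomial times $\sqrt\eta$. An inverse-polynomial $\eta$ makes both at most $\varepsilon/4$. So neither stopping inequality ever holds, and (8) completes the proof. ∎

### A.3 Proof of Theorem 3.2

We bound the failure probability by $5\beta$, which suffices after rescaling $\beta$.

**The invariant units can fit any labels.** Let $z_1,\dots,z_K$ be the values of $z$, with labels $y_k$ and probabilities $p_k$. Let $S$ be the $m\times K$ matrix with columns $S_k=\operatorname{sign}(Gz_k)$. If $C_{kl}$ is the cosine between $z_k$ and $z_l$, then

$$\frac1m\mathbb E[S^\top S]=\frac2\pi\sum_{i\ge0}c_i\,C^{\circ(2i+1)},\qquad c_i=\frac{\binom{2i}{i}}{4^i(2i+1)}\ge\frac1{(2i+1)^2}.$$

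This is the arcsine series applied entrywise. Every Hadamard power of $C$ is positive semidefinite. For $i=\lceil\log(2K)/\Delta\rceil$, the off-diagonal entries of $C^{\circ(2i+1)}$ are at most $1/(2K)$ in absolute value, so this power is at least $I/2$. The expectation is thus at least $2\lambda_0I$, where $\lambda_0=1/(2\pi(2i+1)^2)$.

The mean squared deviation of $S^\top S/m$ from its expectation is at most $2K^2/m$. Take an even $m\ge2K^2/(\beta\lambda_0^2)$. Except with probability $\beta$, we get $S^\top S\succeq m\lambda_0I\succeq I$. There is then a matrix $A^*$ with $(A^*)^\top S_k=y_k$ for all $k$, and $\|A^*\|\le\sqrt K$.

**Saturation.** Put $\iota=\beta/(mK)$. Except with probability $\beta$, all $|\langle G_j,z_k\rangle|$ are at least $\iota$. Apply Theorem 3.1 with precision $\iota/(4R)$, on the event from its proof, which includes $\|G\|\le B_G$. This fixes $\delta,\sigma,\kappa,r_1$ independently of $\varepsilon$.

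Restart time at stage 2, and let $X_0$ be the resulting matrix. Define

$$X_{t+1}=X_t-\eta\|X_t\|\hat\nabla_t/r_2,\qquad\Sigma=\sum_kp_kS_kS_k^\top,\qquad Q=I-\eta\Sigma,$$

with $\eta\le1/m$ and $r_2\ge1$. Then $W^{(t)}=r_2X_t/\|X_t\|$. Stop at $T_2$, or when one of the following first fails:

$$\|X_t-X_0\|\le\frac\iota{4R},\qquad\|A^{(t)}-A^*-Q^t(A^{(0)}-A^*)\|\le\frac\varepsilon{4\sqrt m}. \tag{9}$$

Under (9), both $\|A^{(t)}\|$ and $\|A^{(0)}-A^*\|$ are at most $B_A=\kappa\sqrt m+2\sqrt K+2$. Also $\|X_t-G\Pi\|\le\iota/(2R)$.

Every clean or interpolated input $u$ satisfies $\|u\|\le R$ and $\Pi u=z_k$ for some $k$. So $W^{(t)}u$ has sign pattern $S_k$, and its entries have magnitude at least $Z=r_2\iota/(4B_G)$. By Lemma A.1,

$$\|\nabla_WJ\|+\|\nabla_AJ-\Sigma(A-A^*)\|+\|f_\theta(u)-A^\top S_k\|\le P_0B_A^2e^{-2Z}. \tag{10}$$

**Convergence.** Set $T_2=\lceil(4B_A/\varepsilon)^2/\eta\rceil$. Apply Lemma A.2 to $X_t$ with the identity operator, and to $A^{(t)}-A^*$ with $Q$, each with failure probability $\beta$.

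By (10), each drift term is $e^{-2Z}$ times a polynomial that is independent of $\eta$ and $r_2$. Choose a polynomial $r_2$ so that these terms are below half of their bounds in (9), and so that the right side of (10) is at most $\varepsilon/4$. By (6), each martingale term is a polynomial times $\sqrt\eta$. Decrease $\eta$ until these are also below half of their bounds. Then (9) holds throughout stage 2.

The output on any input with invariant $z_k$ is now within $\varepsilon/4$ of $A^\top S_k$, which proves the first claim.

For the second, note that $\lambda(1-\eta\lambda)^{2t}\le1/(\eta t)$ for $0\le\lambda\le1/\eta$, and that $\|\Sigma\|_{\rm op}\le m$. The root mean squared error is at most

$$\|\Sigma^{1/2}(A^{(T_2)}-A^*)\|+\frac\varepsilon4\le\frac{B_A}{\sqrt{\eta T_2}}+\frac\varepsilon4+\frac\varepsilon4\le\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 3.3

Here $d=1+N(p-1)$ and $R=\sqrt d$. Under uniform inputs, $w\mapsto\langle w,\phi(\cdot)\rangle$ is an isometry into $L^2$. Let $V$ correspond to the span of the functions $1$ and $\sum_ix_i$. Since $g$ preserves the integer sum, $V\subseteq\ker L$.

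**The spectral gap.** Write $\langle w,\phi(x)\rangle=w_0+\sum_iF_i(x_i)$. For $0\le a\le p-2$, let $D_i(a)=F_i(a+1)-F_i(a)$. Let $\bar D$ be the mean of all these increments, and put $\mathcal E=\sum_{i,a}(D_i(a)-\bar D)^2$.

With probability at least $1/4$, the first pair $(i,j)$ is rewritten by $(+1,-1)$. Conditionally, the feature changes by $D_i(a)-D_j(b)$, with $a,b$ independent and uniform on $\{0,\dots,p-2\}$. The numbers $\mathbb E_aD_i(a)-\bar D$ sum to zero, so their products have nonpositive mean over $i\ne j$. Hence

$$w^\top Lw\ge\frac14\cdot\frac{2\mathcal E}{N(p-1)}.$$

On the other hand, Cauchy–Schwarz gives

$$\operatorname{dist}(w,V)^2\le\sum_i\operatorname{Var}_a\big(F_i(a)-\bar Da\big)\le\sum_i\Big(\sum_a|D_i(a)-\bar D|\Big)^2\le(p-1)\mathcal E.$$

Thus $\ker L=V$, and the other eigenvalues of $L$ are at least $1/(2Np^2)$.

Except with probability $(2/p^2)^{\lfloor N/2\rfloor}$, exactly two tokens change, and then $\|u\|^2=R_0^2:=d-4p\alpha(1-\alpha)\ge1$. Take $M_0=R_0^2(I-\alpha(1-\alpha)L)$. By (2), we may use

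$$\gamma=\frac{\alpha(1-\alpha)}{2Np^2},\qquad\text{and}\qquad\|M-M_0\|\le d^2p^{-\lfloor N/2\rfloor}.$$

**The invariant values.** In an orthonormal basis of $V$, $z(x)=(1,s(x))$, where $s$ is the standardized integer sum. It takes $K=N(p-1)+1$ values, which have magnitude at most $\sqrt{3N}$ and spacing at least $1/(p\sqrt N)$.

The sine of the angle between $(1,s)$ and $(1,s')$ is $|s-s'|/\sqrt{(1+s^2)(1+s'^2)}$. So we may take $\Delta=1/(32p^2N^3)$.

**Conclusion.** With $\beta=0.005$, the tolerance $\delta$ in Theorem 3.2 is at least $(Np)^{-O(1)}$. Once $N$ exceeds a constant, $\|M-M_0\|\le\delta/2$ for every $p\ge2$. Theorem 3.2 and Markov's inequality prove (a).

For (b), $M$ is an average over the training set of matrices of norm at most $d^2$. By Chebyshev's inequality, with probability at least $0.995$ it is within $d^2(15/\sqrt n+2K/n)$ of its value under uniform inputs. A polynomial $n$ makes this at most $\delta/2$.

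Every value of $z$ has training probability at least $1/(n+K)$. Apply Theorem 3.2 with $\varepsilon=1/(5\sqrt{n+K})$. The observation after that theorem gives correctness on all inputs. The final assertion follows from its first conclusion, since $1/4+\varepsilon<1/2$. ∎

### A.5 Proof of Theorem 3.4

We argue by induction up the tree, conditioning on success at the earlier nodes. Up to a renaming of tokens, the children of the current node emit independent uniform products $a,b\in\Gamma$. The transformation changes one leaf below each child, and the trained subtrees are multilinear. Writing $\bar\alpha=1-\alpha$, $a'=ah$ and $b'=h^{-1}b$, the node therefore receives

$$u=\big(\bar\alpha e(a)+\alpha e(a')\big)\otimes\big(\bar\alpha e(b)+\alpha e(b')\big).$$

Since $h\ne1$, the norm $\|u\|=q-1-2q\alpha\bar\alpha\in[1,q]$ is constant. We take $M_0=M$ and $R=q$.

**The second moment.** Identify a weight vector $w$ with $F(a,b)=\langle w,e(a)\otimes e(b)\rangle$. This is an isometry onto the functions that have mean zero in each argument. We have

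$$\langle w,u\rangle=\bar\alpha^2F(a,b)+\alpha\bar\alpha\big(F(a',b)+F(a,b')\big)+\alpha^2F(a',b').$$

First let $h$ be uniform on all of $\Gamma$. Any three of $a,a',b,b'$ are then independent, so distinct terms that share an argument are uncorrelated. The two remaining cross terms are $\langle F,\mathcal PF\rangle$ and $\langle F,\mathcal SF\rangle$, where

$$\mathcal PF(a,b)=\mathbb E_hF(ah,h^{-1}b),\qquad\mathcal SF(a,b)=\mathbb E_hF(ah,hb).$$

The value $h=1$ contributes the identity matrix. Removing it gives, for some scalar $c_\alpha$,

$$\mathbb E[uu^\top]=c_\alpha I+\frac{2q}{q-1}\alpha^2\bar\alpha^2(\mathcal P+\mathcal S).$$

**The top eigenspace.** The operator $\mathcal P$ is the orthogonal projection onto functions of $ab$. The operator $\mathcal S$ is self-adjoint with operator norm at most $1$.

Let $\rho$ be a nontrivial irreducible representation, with dimension $d_\rho$, character $\chi_\rho$ and indicator $\nu_\rho=\mathbb E_h\chi_\rho(h^2)\in\{0,\pm1\}$. Schur's lemma gives $\mathbb E_h\rho(h^2)=(\nu_\rho/d_\rho)I$. Hence the entries of $\rho(ab)$ are eigenfunctions of $\mathcal P+\mathcal S$ with eigenvalue $1+\nu_\rho/d_\rho$. Over $\mathbb C$, they span the range of $\mathcal P$. On its orthogonal complement, all eigenvalues are at most $1$.

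A nonabelian finite simple group has even order [9]. The Frobenius–Schur formula [15] then gives

$$\sum_{\rho\text{ irreducible}}\nu_\rho d_\rho=\#\{h:h^2=1\}\ge2.$$

So some nontrivial $\rho$ has $\nu_\rho=1$. Let $d_*$ be the least dimension of such a representation, and let $\mathcal R$ be the set of those with dimension $d_*$.

The top eigenspace $V$ consists of the real matrix coefficients of $\mathcal R$, evaluated at $ab$. The gap of $\mathcal P+\mathcal S$ is at least $1/(d_*(d_*+1))\ge1/(2q)$. We may therefore take $\gamma=\alpha^2\bar\alpha^2/q$.

**The sign patterns.** The vector $\Pi(e(a)\otimes e(b))$ depends only on $c=ab$. Call it $z_c$. Schur orthogonality gives

$$\langle z_c,z_{c'}\rangle=\sum_{\rho\in\mathcal R}d_\rho\chi_\rho(c^{-1}c'),$$

and in particular $\|z_c\|\ge1$.

Since $\Gamma$ is simple, every $\rho\in\mathcal R$ is faithful. For $c\ne c'$, the matrix $\rho(c^{-1}c')$ thus has an eigenvalue that is a nontrivial root of unity of order at most $q$. The cosine between $z_c$ and $z_{c'}$ is then at most $1-8/q^3$, so their angle is at least $4q^{-3/2}$. A Gaussian row gives them different signs with probability at least $q^{-2}$.

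Take $\beta=1/(300N)$ and $m=2\lceil q^2\log(q^2/\beta)\rceil$. Except with probability $2\beta$, the patterns $\operatorname{sign}(Gz_c)$ are distinct, and all entries of all $Gz_c$ have magnitude at least $\iota=\beta/(mq)$. Theorem 3.1 with precision $\iota/(2q)$ now gives, except with probability $\beta$,

$$\operatorname{sign}\big(W(e(a)\otimes e(b))\big)=\operatorname{sign}(Gz_{ab})\qquad\text{for all }a,b.$$

This equality is exact, so no error passes to the next level. A union bound over the $N-1$ nodes proves the first part.

**Arbitrary groups.** Now $u=\bar\alpha\,e(a)\otimes e(b)+\alpha\,e(a')\otimes e(b')$. Its norm is again a constant in $[1,q]$, and

$$\mathbb E[uu^\top]=c'_\alpha I+\frac{2q}{q-1}\alpha\bar\alpha\,\mathcal P.$$

So $V$ consists of all centered functions of $ab$, we may take $\gamma=2\alpha\bar\alpha$, and $\langle z_c,z_{c'}\rangle=q\mathbf 1\{c=c'\}-1$. The argument for the sign patterns applies unchanged. ∎

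### A.6 Proof of Theorem 4.1

Inner products of functions are taken under the uniform distribution. Let $\pi\in S_q^N$ be a uniformly random renaming, and put $h_c(x)=q\mathbf 1\{x_1\cdots x_N=c\}-1$.

We have $\|h_c\|^2=q-1$, and $h_c$ has mean zero in each coordinate. Functions with the latter property form the outer tensor product of $N$ standard representations of $S_q$. This representation is absolutely irreducible, of dimension $(q-1)^N$. Schur orthogonality therefore gives, for every real function $F$,

$$\mathbb E_\pi\langle F,h_c\circ\pi\rangle^2\le(q-1)^{1-N}\|F\|^2. \tag{11}$$

We compare the renamed task with a null task, in which the labels have the same law but $x,x'$ are independent, uniform, and independent of the labels. Given classes $c,c'$, the renamed task has density $1+H_\pi$ relative to the null task, where

$$H_\pi=(1+h_c\circ\pi)\otimes(1+h_{c'}\circ\pi)-1.$$

For independent $\pi,\pi'$, we have $\langle H_\pi,H_{\pi'}\rangle=(1+t)(1+t')-1$. Here $t=\langle h_c\circ\pi,h_c\circ\pi'\rangle$, and $t'$ is defined likewise for $c'$. Both have absolute value at most $q-1$, and second moment at most $(q-1)^{2-N}$ by (11). Thus

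$$\big(\mathbb E\langle H_\pi,H_{\pi'}\rangle^2\big)^{1/2}\le(q+1)(q-1)^{1-N/2}\le\vartheta^2,\qquad\vartheta:=q(q-1)^{-N/4}.$$

The left side is the Hilbert–Schmidt norm of the operator $\mathbb E_\pi[H_\pi\otimes H_\pi]$. It follows that $\mathbb E_\pi|\langle H_\pi,\Psi\rangle|\le\vartheta\|\Psi\|$ for every function $\Psi$.

Fix $F$ of norm at most $\Lambda$ pointwise. Let $\Psi_o(x,x')$ be the density of $\mathcal N(F/B,\tau^2I)$ relative to $\mathcal N(0,\tau^2I)$ at the point $o$. For $o\sim\mathcal N(0,\tau^2I)$,

$$\mathbb E_o\Psi_o^2=\exp\big(\|F\|^2/(B\tau)^2\big)\le e.$$

Consider the laws of $F/B+\mathcal N(0,\tau^2I)$ under the two tasks. Averaged over $\pi$, their total variation distance is at most

$$\tfrac12\mathbb E_o\mathbb E_\pi|\langle H_\pi,\Psi_o\rangle|\le\tfrac12\sqrt e\,\vartheta\le\vartheta.$$

By convexity, the same bound holds without conditioning on the labels.

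Now replace the $B$ examples in (3) one at a time. Adding the other, independent summands cannot increase total variation, so one step costs at most $B\vartheta$ on average. Couple the two runs step by step, bounding each cost along the null run, whose choices do not depend on $\pi$. The runs differ with average probability at most $TB\vartheta$.

In the null run, the classifier is independent of $\pi$, while the renamed class of any fixed input is uniform. Its average accuracy is therefore $1/q$. By symmetry, the learner's accuracy on the original task equals its average accuracy on the renamed tasks. ∎

### A.7 Proof of Theorem 4.2

Let $\theta^k=(r_kG/\|G\|,A^0)$ for $k=1,2$. The network vanishes at both points. Write

$$J(\theta)=\tfrac12\mathbb E\|y\|^2+\tfrac12\mathbb E\|f_\theta(u)\|^2-\Phi(\theta),\qquad\Phi(\theta)=\mathbb E\langle y,f_\theta(u)\rangle.$$

**The label term is small to second order.** Each first or second partial derivative of $\Phi$ at $\theta^k$ is a sum of at most $p$ terms, with coefficients at most $P$, of the form

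$$I=\mathbb E\big[y_c\,\psi(\langle W_j,u\rangle)\,u_iu_{i'}\big],\qquad\psi\in\{\tanh,\tanh',\tanh''\}.$$

The indices $i,i'$ may refer to the constant coordinate.

Condition on the random ordering, on the tokens in its first $\lfloor N/4\rfloor$ pairs, and on the tokens at the positions containing coordinates $i,i'$. Except with probability $2^{-\lfloor N/4\rfloor}$, the rewritten pair is among the revealed pairs. In that case $u_iu_{i'}$ is fixed, and at least $N/2-2$ tokens remain uniform and uninterpolated. As a function of these tokens, $y_c=h_{c'}/p$ for some $c'$.

The law of $W$ is invariant under renaming these tokens. So (11), Jensen's inequality and $p\ge3$ give $\mathbb E_GI^2\le P^{O(1)}2^{-N/2}$.

Put $\omega=2^{-N/10}$. By Markov's inequality, except with probability $P^{O(1)}\omega$,

$$\|\nabla\Phi(\theta^k)\|+\|\nabla^2\Phi(\theta^k)\|\le\omega^2\qquad(k=1,2).$$

All derivatives of $f$ up to order three are at most $P^{O(1)}$ on the unit balls around these points. Taylor's theorem thus gives $P_1=P^{O(1)}$, with $P_1\ge1$, such that for every $\varrho\in[\omega,1]$ and $\|\theta-\theta^k\|\le\varrho$,

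$$|\Phi|\le P_1\varrho^3,\quad\|\nabla J\|\le2P_1\varrho,\quad\|\nabla^2J\|\le P_1,\quad\|f_\theta(u)\|^2\le P_1\|\theta-\theta^k\|^2. \tag{12}$$

The last bound holds for all clean and interpolated inputs.

**The iterates cannot escape.** Let $\eta\le1/(8P_1)$ and $\omega\le\varrho\le1/16$. Suppose that stage $k$ starts within distance $\varrho^{3/2}$ of $\theta^k$, and first leaves the ball of radius $\varrho/2$ at step $t$.

Normalization is a nearest-point projection onto the constraint set, so it at most doubles the length of a step. By (12), the first $t$ steps each have length at most $\varrho/2$, and they stay in the ball of radius $\varrho$.

The nearest-point property also gives $\langle\nabla J,D\rangle\le-\|D\|^2/(2\eta)$ for a step $D$. So each step decreases $J$ by at least $\|D\|^2/(4\eta)$. By (12), the total decrease is at most $3P_1\varrho^3$. The distance traveled is at least $\varrho/4$, so Cauchy–Schwarz gives

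$$(\varrho/4)^2\le12\,\eta t\,P_1\varrho^3,\qquad\text{that is,}\qquad\eta t\ge\frac1{192P_1\varrho}.$$

Apply this to stage 1 with $\varrho=\omega$. The change of norm multiplies the distance to the reference point by at most $P^2$, so we may apply it to stage 2 with $\varrho=P^2\omega^{2/3}=P^22^{-N/15}$. If this radius exceeds $1/16$, the probability bound in the theorem is vacuous for large $C$. Otherwise, for large $C$, neither stage leaves its ball within the stated time. The last bound in (12) then proves the claim. ∎
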